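\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{expl}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\allowdisplaybreaks

\title{The $X$-Greedy Algorithm Diverges in $L_p$:\\
Exact Line Search in H\"older-Smooth Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $X$-greedy algorithm and the dual greedy algorithm are the two standard extensions of matching pursuit from Hilbert spaces to Banach spaces. Whether the first converges in $L_p$ is a long-standing question, and Temlyakov conjectured that the second converges in every space whose modulus of smoothness is of power type. We answer both questions in the negative. For every $p\in(1,\infty)\setminus\{2\}$, the $X$-greedy algorithm can diverge in $\ell_p$, and it can diverge even weakly in $L_p[0,1]$. The dual greedy algorithm can diverge in a $2$-smooth, uniformly convex space that is arbitrarily close to a Hilbert space. In addition, we show that smoothness of power type $q$ and convexity of power type $r$ guarantee the convergence of either algorithm exactly when $q=r=2$. The constructions satisfy summability conditions like those used to analyze the Muon optimizer under H\"older smoothness.
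\end{abstract}

\section{Introduction}

\subsection{Background}
Let $X$ be a real Banach space. A \emph{dictionary} is a symmetric set $\mathcal D$ of unit vectors whose span is dense in $X$. A greedy expansion of a target $f_0\in X$ produces residuals
\begin{equation}\label{eq:expansion}
f_{t+1}=f_t-\eta_t\varphi_t,\qquad \eta_t\ge0,\quad \varphi_t\in\mathcal D,
\end{equation}
and the aim is to have $f_t\to0$. Let $F_f$ denote the norming functional of $f$, that is, the gradient of the norm at $f$. The two basic rules are
\begin{align*}
&\text{[$X$-greedy algorithm, XGA]}&&
(\eta_t,\varphi_t)\in\argmin_{\eta\ge0,\ \varphi\in\mathcal D}\|f_t-\eta\varphi\|,\\
&\text{[dual greedy algorithm, DGA]}&&
\varphi_t\in\argmax_{\varphi\in\mathcal D}F_{f_t}(\varphi),\quad
\eta_t\in\argmin_{\eta\ge0}\|f_t-\eta\varphi_t\|.
\end{align*}
In statistical terms, XGA is forward stagewise fitting and DGA is gradient boosting with exact line search \cite{Friedman}. In a Hilbert space both reduce to matching pursuit, whose convergence was proved by Jones \cite{Jones}. We say that an algorithm \emph{converges in $X$} if $f_t\to0$ for every dictionary, every target, and every realization of the algorithm.

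Much less is known outside Hilbert spaces. Livshits \cite{Livshits} constructed a smooth Banach space in which XGA does not converge. Dilworth, Kutzarova, Shuman, Temlyakov, and Wojtaszczyk \cite{DKSTW} proved weak convergence of XGA in a class of spaces that contains $\ell_p$ but not $L_p[0,1]$ for $p\neq2$. Ganichev and Kalton \cite{GK03,GK09} proved convergence of DGA under a geometric condition called property $\Gamma$, and showed that $L_p$ has this property for $1<p<\infty$. These works leave two problems open (see \cite{T03} and \cite[Chapter 6]{T11}).
\begin{enumerate}
\item[(Q1)] Does XGA converge in $L_p$ or $\ell_p$ for $p\in(1,\infty)\setminus\{2\}$?
\item[(Q2)] (Temlyakov's conjecture) Does DGA converge in every Banach space whose modulus of smoothness is of power type $q\in(1,2]$?
\end{enumerate}
We know of no earlier resolution of either problem, although we have not been able to check the most recent preprints on greedy approximation.

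\subsection{Motivation}
Our starting point is the analysis of the Muon optimizer by Iiduka \cite{Iiduka}. Muon without momentum selects its direction by maximizing a linear functional over the Stiefel manifold. It thus uses the selection rule of DGA, with the Stiefel manifold as its dictionary, but its step sizes are prescribed. Since all directions have the same norm, $\nu$-H\"older continuity of the gradient bounds the remainder of each step by $O(\eta_t^{1+\nu})$. The step-size conditions in \cite{Iiduka},
\begin{equation}\label{eq:steps}
\sum_{t}\eta_t=+\infty,\qquad \sum_t\eta_t^{1+\nu}<+\infty,
\end{equation}
then allow a path of infinite length whose remainders have a finite sum.

Similar conditions hold in our counterexamples, with the opposite effect. Under exact line search, the decrease of the objective in one step is equal to the remainder of its first-order expansion at the \emph{new} point. A path of infinite length with summable remainders can therefore wander near the unit sphere forever and lose almost no norm. We prescribe such a path and take its increments as the dictionary.

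The difficulty is to make the greedy rule select these increments in the intended order. By Jones's theorem this is impossible in a Hilbert space. In $L_p$ we exploit the fact that the remainder of $|a+v|^p$ has order $|v|^p$ at $a=0$ but order $v^2$ at $a\neq0$. Moving one coordinate of the residual toward or away from zero can then switch a dictionary element on or off.

Two other ingredients have precedents. Rotating a vector through many small projections at little cost in norm is a classical device, used for example in \cite{LT,KM}. Chaining consecutive dictionary elements through fresh coordinates appears in lower bounds for matching pursuit and its weak version \cite{DT,LT}.

\subsection{Main results}
In all of our counterexamples, every maximum and minimum that defines the algorithm is attained at a unique point. The failures therefore do not depend on tie-breaking.

\subsubsection{Divergence of the $X$-greedy algorithm}
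Let $p\in(1,\infty)\setminus\{2\}$ and $\epsilon\in(0,1)$. Every infinite-dimensional $L_p$ space has a dictionary and a nonzero target for which XGA satisfies
\[
\|f_t\|\ge(1-\epsilon)\|f_0\|\quad\text{for all }t.
\]
The target is a linear combination of just two dictionary elements. In $L_p[0,1]$, the residuals can also be made to have no weak limit (Theorem \ref{thm:xga}). This answers (Q1).

\subsubsection{Divergence of the dual greedy algorithm}
Let $1<q\le2\le r<\infty$ with $q<r$. There are norms on $\ell_q$, arbitrarily close to the usual one, that are $q$-smooth and $r$-convex and for which DGA does not converge (Theorem \ref{thm:dga}). This disproves (Q2) for every $q\in(1,2]$, even under the additional assumption of uniform convexity.

\subsubsection{Exact range of convergence}
Each of XGA and DGA converges in all $q$-smooth and $r$-convex spaces if and only if $q=r=2$ (Corollary \ref{cor:range}). By comparison, prescribed step sizes satisfying \eqref{eq:steps} give convergence in every $(1+\nu)$-smooth space (Theorem \ref{thm:positive}).

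\subsection*{Notation and definitions}
The conjugate exponent of $p$ is $p'=p/(p-1)$, and $a_+=\max\{a,0\}$. A space is \emph{$q$-smooth} if there is $L>0$ such that
\[
\|f+g\|+\|f-g\|\le2+L\|g\|^q\qquad(\|f\|=1,\ g\in X).
\]
It is \emph{$r$-convex} if there is $c>0$ such that $\|(f+g)/2\|\le1-c\|f-g\|^r$ on the unit ball, or equivalently on the unit sphere. A space is $r$-convex if and only if its dual is $r'$-smooth, and it is $q$-smooth if and only if its dual is $q'$-convex \cite{Lindenstrauss}. For $1<p<\infty$, the space $L_p$ is $\min\{p,2\}$-smooth and $\max\{p,2\}$-convex. In a smooth space, $F_f$ ($f\ne0$) is the unique functional of norm one with $F_f(f)=\|f\|$.

In an $L_p$ space we write
\[
\Phi(y)=\tfrac1p\|y\|^p,\qquad \psi(a)=|a|^{p-1}\operatorname{sgn}a,\qquad Jy=\psi\circ y .
\]
Thus $Jy=\nabla\Phi(y)=\|y\|^{p-1}F_y$. A \emph{coordinate} is an atom of measure one, which we identify with its indicator $e$. The value of $y$ on it is $y(e)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

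\section{Greedy Expansions in H\"older-Smooth Spaces}\label{sec:2}

\subsection{Assumptions and Examples}
Our residuals will follow a curve on the unit sphere with the following properties.

\begin{assumption}\label{ass:curve}
Let $p\in(1,\infty)$, let $B$ be an $L_p$ space, and let $u\colon[0,\infty)\to B$.

(A1) The curve $u$ is Lipschitz continuous, and $\|u(x)\|=1$ for all $x$.

(A2) $\ip{Ju(x)}{u(x')}=0$ whenever $|x-x'|\ge2$.

(A3) There is a countable set $Z_B\subset B$ with dense span such that, for each $z\in Z_B$, we have $\ip{Ju(x)}{z}=0$ for all sufficiently large $x$.
\end{assumption}

The first example below will give divergence in norm, and the second will give weak divergence.

\begin{expl}[Curves satisfying Assumption \ref{ass:curve}]\label{ex:curve}
Let $\Lambda(x)=(1-|x|)_+$.
\begin{enumerate}
\item[(i)] Let $B=\ell_p$, $V(x)=(\Lambda(x-i))_{i\ge0}$, and $u(x)=V(x)/\|V(x)\|$.
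\item[(ii)] Let $B$ be the $L_p$ space of the product measure on binary sequences $(\xi_i)_{i\ge0}$ with $\mathrm P(\xi_i=1)=1/3$. Let $V(x)=\sum_i(-1)^i\Lambda(x-i)\xi_i$, let $\overline V(x)$ be the unique real number with $\mathbb E[\psi(V(x)-\overline V(x))]=0$, and let
\[
u(x)=\frac{V(x)-\overline V(x)}{\|V(x)-\overline V(x)\|}.
\]
\end{enumerate}
Both curves satisfy Assumption \ref{ass:curve}. In (ii) with $p\ne2$, there is $c_0\neq0$ such that $\mathbb E[u(i)]=(-1)^ic_0$ for every integer $i\ge0$.
\end{expl}

\begin{proof}
(i) The map $V$ is Lipschitz and $\|V(x)\|\ge1/2$, which gives (A1). The support of $u(x)$ is $\{i:|i-x|<1\}$. This gives (A2), and it gives (A3) with $Z_B$ the unit vector basis.

(ii) Since $\psi$ is increasing,
\[
|\overline V(x)-\overline V(x')|\le\|V(x)-V(x')\|_\infty\le2|x-x'|.
\]
Some $\xi_i$ has a coefficient of modulus at least $1/2$ in $V(x)$. Conditioning on the other variables gives $\|V(x)-\overline V(x)\|^p\ge4^{-p}/3$. Hence (A1) holds. The variable $Ju(x)$ has mean zero and depends only on the $\xi_i$ with $|i-x|<1$. Independence gives (A2), and it gives (A3) with $Z_B$ the indicators of cylinder sets.

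Finally, $\overline V(i)=(-1)^i\zeta$ with $\zeta=(1+2^{1/(p-1)})^{-1}$. Thus $c_0=(1/3-\zeta)/\|\xi_0-\zeta\|$, which vanishes only when $p=2$.
\end{proof}

\subsection{Useful properties of exact line search}
In an $L_p$ space, define the \emph{gain} of a direction $d$ at $y$ and the scalar remainder by
\[
G(y,d)=\Phi(y)-\min_{\tau\in\mathbb R}\Phi(y-\tau d),\qquad
R(a,v)=\frac{|a+v|^p-|a|^p}{p}-\psi(a)v\ \ge0 .
\]
Then
\begin{equation}\label{eq:taylor}
\Phi(y+d)=\Phi(y)+\ip{Jy}{d}+\int R(y,d),\qquad
R(0,v)=\frac{|v|^p}{p},\qquad R(a,-a)=\frac{|a|^p}{p'} .
\end{equation}
Part (i) of the next proposition is the form of H\"older smoothness that we need. Parts (ii) and (iii) show that a single coordinate can limit the gain.

\begin{prop}\label{prop:lp}
Consider an $L_p$ space with $1<p<\infty$, and let $\nu=\min\{p-1,1\}$. Let $\sigma=|\ip{Jy}{d}|$, and in {\rm(ii)} and {\rm(iii)} let $e$ be a coordinate with $d(e)\ne0$. The following hold with $C$ depending only on $p$.
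\begin{enumerate}
\item[\rm(i)] For unit vectors $v,v',v''$,
\[
|\ip{Jv}{v'-v''}|\le C\max\{\|v-v'\|,\|v-v''\|\}^\nu\,\|v'-v''\| .
\]
\item[\rm(ii)] If $y(e)=0$, then $G(y,d)\le\frac1{p'}(\sigma/|d(e)|)^{p'}$.
\item[\rm(iii)] If $p>2$ and $y(e)\neq0$, then $G(y,d)\le C\sigma^2/(|y(e)|^{p-2}d(e)^2)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) For $p\le2$ we have $|\psi(a)-\psi(b)|\le2|a-b|^{p-1}$. For $p\ge2$ we have $|\psi(a)-\psi(b)|\le(p-1)(|a|+|b|)^{p-2}|a-b|$. Integrating, with H\"older's inequality in the second case, shows that $J$ is $\nu$-H\"older continuous from the unit sphere of $L_p$ to $L_{p'}$. The claim now follows from
\[
\ip{Jv''}{v'-v''}\le0\le\ip{Jv'}{v'-v''}.
\]

(ii), (iii) Keeping only the coordinate $e$ in the integral in \eqref{eq:taylor} gives
\[
G(y,d)\le\sup_\tau\{\sigma|\tau|-R(y(e),-\tau d(e))\}.
\]
If $y(e)=0$, the supremum equals the bound in (ii). Now let $p>2$. The function $R(1,v)/v^2$ is positive and continuous for $v\ne0$, tends to $(p-1)/2$ as $v\to0$, and tends to $+\infty$ as $|v|\to\infty$. By homogeneity, $R(a,v)\ge c|a|^{p-2}v^2$ for all $a$ and $v$, which gives (iii).
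\end{proof}

The next proposition turns a prescribed path into a run of a greedy algorithm. At $y\neq0$, the two algorithms rank a direction $d\ne0$ by the scores
\[
Q^{\mathrm{XGA}}(y,d)=\|y\|-\min_{\tau\in\mathbb R}\|y-\tau d\|,\qquad
Q^{\mathrm{DGA}}(y,d)=\frac{|F_y(d)|}{\|d\|}.
\]
In an $L_p$ space, $Q^{\mathrm{XGA}}(y,\cdot)$ and $G(y,\cdot)$ give the same ranking.

\begin{prop}\label{prop:realize}
Let $X$ be smooth and strictly convex, and let $Q$ be one of the two scores. Given nonzero vectors $(y_t)_{t\ge t_0}$, put
\begin{equation}\label{eq:mu}
\mu_t=\frac{F_{y_{t+1}}(y_t)}{\|y_{t+1}\|},\qquad
d_t=y_t-\mu_ty_{t+1},\qquad
\lambda_t=\prod_{j=t_0}^{t-1}\mu_j .
\end{equation}
Suppose that $\mu_t>0$ and $d_t\neq0$ for all $t$, and that the following hold.
\begin{enumerate}
\item[\rm(R1)] $Q(y_t,d_j)<Q(y_t,d_t)$ whenever $j\neq t$.
\item[\rm(R2)] There is $e_*\ne0$ with $F_{y_t}(e_*)=0$ for all $t$. There is also a countable set $Z\ni y_{t_0}$ with dense span such that, for each $z\in Z$, we have $F_{y_t}(z)=0$ for all sufficiently large $t$.
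\end{enumerate}
Then there is a dictionary for which the corresponding algorithm with target $y_{t_0}$ has exactly one realization, and its residuals are $(\lambda_ty_t)_{t\ge t_0}$. The target is a linear combination of two dictionary elements.
\end{prop}

\begin{proof}
Both scores are nonnegative, are unchanged when $d$ is rescaled, and vanish when $F_y(d)=0$. Both are continuous in $d\neq0$. For $Q^{\mathrm{XGA}}$ this is because the minimizer satisfies $|\tau|\le2\|y\|/\|d\|$. By (R1), $Q(y_t,d_t)>0$.

Let $z\in Z$. We can choose $\epsilon_z>0$ so small that $e_*+\epsilon_zz\neq0$ and
\[
Q(y_t,e_*+\epsilon_zz)<Q(y_t,d_t)\qquad\text{for all }t.
\]
Indeed, the left side is zero outside a finite set of indices $t$ that does not depend on $\epsilon_z$, and for each $t$ in that set it tends to $Q(y_t,e_*)=0$ as $\epsilon_z\to0$. Let $\mathcal D$ consist of the normalizations of $\pm d_t$, $\pm e_*$, and $\pm(e_*+\epsilon_zz)$. Every $z\in Z$ is a combination of two of these vectors, so $\mathcal D$ is a dictionary.

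At the residual $\lambda_ty_t$, the algorithm must select the line spanned by $d_t$. We have $y_t-d_t=\mu_ty_{t+1}$ and $F_{y_{t+1}}(d_t)=0$. Hence $\tau=1$ minimizes $\|y_t-\tau d_t\|$, and it is the only minimizer by strict convexity. Moreover, $F_{y_t}(d_t)\ge\|y_t\|-\|y_t-d_t\|>0$. The selected element is therefore $d_t/\|d_t\|$, and the next residual is $\lambda_{t+1}y_{t+1}$.
\end{proof}

\section{Prescribed Step Sizes and the Quadratic Case}\label{sec:3}
Let $\omega(f)=\sup_{\varphi\in\mathcal D}F_f(\varphi)$. The analogue of Muon without momentum is the expansion \eqref{eq:expansion} with
\begin{equation}\label{eq:prescribed}
\text{[Prescribed step sizes]}\qquad
F_{f_t}(\varphi_t)\ge\tfrac12\omega(f_t),\qquad(\eta_t)\text{ fixed in advance}.
\end{equation}
Every algorithm stops if $f_t=0$. The results of this section are essentially known \cite{Jones,GK03,T07}. We give short proofs so that they can be compared with Sections \ref{sec:4} and \ref{sec:5}.

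\subsection{Descent property}

\begin{lem}\label{lem:descent}
Let $X$ be $(1+\nu)$-smooth with $\nu\in(0,1]$, and let $(f_t)$ be nonzero vectors satisfying \eqref{eq:expansion}.
\begin{enumerate}
\item[\rm(i)] $\|f-\eta\varphi\|\le\|f\|-\eta F_f(\varphi)+L\|f\|^{-\nu}\eta^{1+\nu}$ for $f\ne0$, $\varphi\in\mathcal D$, and $\eta\ge0$.
\item[\rm(ii)] If $\sum_t\eta_t\omega(f_t)<+\infty$ and $\liminf_t\omega(f_t)=0$, then $\liminf_t\|f_t\|=0$.
\end{enumerate}
\end{lem}

Part (i) is the noiseless counterpart of the descent inequality for Muon in \cite{Iiduka}. Part (ii) is a version of Jones's argument.

\begin{proof}[Proof of Lemma \ref{lem:descent}]
(i) Combine the definition of smoothness with $\|f+\eta\varphi\|\ge\|f\|+\eta F_f(\varphi)$.

(ii) Put $H_t=1+\sum_{j<t}\eta_j$. Then $\liminf_tH_t\omega(f_t)=0$. This is immediate if $(H_t)$ is bounded, and otherwise it follows from $\sum_t\eta_t/H_t\ge\sum_t\log(H_{t+1}/H_t)=+\infty$. Given $\epsilon>0$, approximate $f_0$ within $\epsilon$ by a finite combination of dictionary elements, and let $A$ be the sum of the moduli of its coefficients. Then $\|f_t\|=F_{f_t}(f_t)\le\epsilon+(A+H_t)\omega(f_t)$, so $\liminf_t\|f_t\|\le\epsilon$.
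\end{proof}

\subsection{Convergence}

\begin{thm}\label{thm:positive}
{\rm(i)} If $X$ is $(1+\nu)$-smooth and \eqref{eq:steps} holds, then algorithm \eqref{eq:prescribed} converges in $X$.

{\rm(ii)} If $X$ is $2$-smooth and $2$-convex, then XGA and DGA converge in $X$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
(i) Fix $\epsilon>0$. If $\|f_t\|\ge\epsilon$ for all large $t$, then Lemma \ref{lem:descent}(i) and \eqref{eq:steps} give both hypotheses of Lemma \ref{lem:descent}(ii), which is a contradiction. Hence $\|f_t\|<\epsilon$ infinitely often. A step from such a point ends at norm at most $\epsilon+\eta_t$. Any other step increases the norm by at most $L\epsilon^{-\nu}\eta_t^{1+\nu}$. Therefore $\limsup_t\|f_t\|\le\epsilon$.

(ii) Suppose that the nonincreasing sequence $(\|f_t\|)$ has a positive limit. Optimizing Lemma \ref{lem:descent}(i) gives $\|f_t\|-\|f_{t+1}\|\ge c\,\omega(f_t)^2$ for both algorithms. Exact line search gives $\|f_{t+1}\|\le\|(f_t+f_{t+1})/2\|$, so $2$-convexity gives $\|f_t\|-\|f_{t+1}\|\ge c\eta_t^2$. Thus $(\omega(f_t))$ and $(\eta_t)$ are both square summable, and Lemma \ref{lem:descent}(ii) yields a contradiction.
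\end{proof}

\section{The $X$-Greedy Algorithm in $L_p$}\label{sec:4}
Fix $p\in(1,\infty)\setminus\{2\}$ and a curve $u$ satisfying Assumption \ref{ass:curve}. Let $\nu=\min\{p-1,1\}$, and let $\kappa=\frac12(\frac1p+\frac12)$, which lies strictly between $1/p$ and $1/2$. For positive integers $M$ and $n$, put
\[
h_n=n^{-M-1},\qquad \Delta_n=n^{-\nu/2}h_n,\qquad w_n=n^{-3},\qquad b_n=h_n^\kappa .
\]
We fix $M$ so large that, as $n\to\infty$, we have $b_n=o(w_n)$ and
\begin{equation}\label{eq:scales}
\begin{aligned}
&[p<2]&\quad w_n^{p-2}b_n^2&=o(\Delta_n),&\qquad (h_n/b_n)^{p'}&=o(\Delta_n),\\
&[p>2]&\quad b_n^p&=o(\Delta_n),&\qquad h_n^2/(w_n^{p-2}b_n^2)&=o(\Delta_n).
\end{aligned}
\end{equation}
This is possible because each left side is a power of $h_n$ times a power of $n$ that does not depend on $M$. The exponents of $h_n$ are $2\kappa$ and $(1-\kappa)p'$ when $p<2$, and $p\kappa$ and $2-2\kappa$ when $p>2$. All of them exceed $1$.

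Let $n_0\ge40$ be a large integer. Define a clock $(s_t)_{t\ge0}$ that starts at $s_0=n_0$ and moves from each integer $n\ge n_0$ to $n+1$ in $2n^M$ equal steps. We say that $t$ is in \emph{phase} $n$ if $n\le s_t<n+1$. Every phase begins at an even index.

We work in the $L_p$ space $X=B\oplus_p\ell_p$. The coordinates of the second summand are labeled
\[
e_*,\qquad e_t\ \ (t\ge0),\qquad e_i^+,\ e_i^-\ \ (i\ge n_0).
\]
We call $e_t$ the \emph{key} of step $t$, and $(e_i^+,e_i^-)$ the \emph{lock} of phase $i$. For an interval $I$, let $\chi_I(s)=(1-\operatorname{dist}(s,I))_+$, and define
\[
c_i(s)=
\begin{cases}
w_i\,\chi_{[i,i+1]}(s)&(p<2),\\
w_i\bigl(\chi_{[i/8,\,9i]}(s)-\chi_{[i,i+1]}(s)\bigr)&(p>2).
\end{cases}
\]
The function $c_i$ takes values in $[0,w_i]$, is $2w_i$-Lipschitz, and vanishes outside $[i/10,10i]$. For $t$ in phase $n$, put $u_t=u(\log_2s_t)$ and
\begin{equation}\label{eq:path}
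y_t=u_t+\Delta_n^{1/p}e_t+\sum_{i\ge n_0}c_i(s_t)(e_i^++e_i^-)
+\mathbf 1_{\{t\text{ odd}\}}\,b_n(e_n^+-e_n^-).
\end{equation}
Define $\mu_t$, $d_t$, and $\lambda_t$ by \eqref{eq:mu} with $t_0=0$.

The key will give $d_t$ an advantage over the other directions of nearby phases. The locks deal with more distant phases. Every direction of phase $m$ moves the two coordinates of lock $m$ by about $b_m$ in opposite senses. This movement has a negligible remainder during phase $m$ and a much larger one in the phases that we need to protect.

Throughout this section, $t$ is in phase $n$, $j$ is in phase $m$, and
\[
\varrho=\max\{n/m,\ m/n\}.
\]
The symbols $O$ and $o$ refer to $n\to\infty$. They are uniform in $n_0$ and in all $t,j$ with $\varrho\le200$. In that range, each of $h_m,\Delta_m,w_m,b_m$ is within a constant factor of its value at $n$. The definitions give the following facts.
\begin{enumerate}
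\item[(F1)] The locks on which $y_t$ is nonzero have indices in $[s_t/10,10s_t]$. Hence $\|y_t-u_t\|^p=O(\Delta_n+nw_n^p)=o(1)$.
\item[(F2)] If $\varrho>8$, then $\ip{Ju_t}{u_j}=\ip{Ju_t}{u_{j+1}}=0$ by (A2). If $\varrho>200$, then also $\ip{Jy_t}{y_j}=\ip{Jy_t}{y_{j+1}}=0$ by (F1).
\item[(F3)] $c_n(s_t)$ equals $w_n$ if $p<2$, and $0$ if $p>2$.
\item[(F4)] If $|n-m|\ge2$ and $\varrho\le8$, then $y_t(e_m^\pm)=c_m(s_t)$ equals $0$ if $p<2$, and $w_m$ if $p>2$.
\end{enumerate}

\subsection{Descent property}
We first estimate the loss of norm along the path \eqref{eq:path}.

\begin{lem}\label{lem:xdescent}
Let $\varrho\le200$.
\begin{enumerate}
\item[\rm(i)] We have
\[
\ip{Jy_t}{y_j-y_{j+1}}=\ip{Ju_t}{u_j-u_{j+1}}
+\Delta_n\bigl(\mathbf 1_{\{j=t\}}-\mathbf 1_{\{j=t-1\}}\bigr)+o(\Delta_n).
\]
The first term on the right is $O(h_n)$, and it is $o(\Delta_n)$ if $|n-m|\le1$.
\item[\rm(ii)] $1-\mu_t=(1+o(1))\Delta_n$.
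\item[\rm(iii)] $G(y_t,d_t)\ge(1-o(1))\Delta_n$.
\end{enumerate}
\end{lem}

The parameter $\log_2 s_t$ of the curve advances by about $h_n$ in each step of phase $n$, while the relative loss of norm is about $\Delta_n=h_n^{1+\nu/(2M+2)}$. Summing over all steps gives
\begin{equation}\label{eq:sums}
\sum_n2n^Mh_n=\sum_n\frac2n=+\infty,\qquad
\sum_n2n^M\Delta_n=\sum_n\frac{2}{n^{1+\nu/2}}<+\infty .
\end{equation}
These are conditions of the form \eqref{eq:steps}, but here the convergent series bounds the total progress of the algorithm.

\begin{proof}[Proof of Lemma \ref{lem:xdescent}]
(i) Since $J$ acts pointwise, the pairing splits over $B$, the keys, and the locks. The first two parts give the first two terms on the right.

On lock $i$, write the values of $y_t$ as $(\alpha+\beta,\alpha-\beta)$ and those of $y_j-y_{j+1}$ as $(\alpha'+\beta',\alpha'-\beta')$. This lock contributes
\begin{equation}\label{eq:lock}
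\alpha'\bigl(\psi(\alpha+\beta)+\psi(\alpha-\beta)\bigr)
+\beta'\bigl(\psi(\alpha+\beta)-\psi(\alpha-\beta)\bigr).
\end{equation}
By (F1), only $O(n)$ locks contribute. For each of them,
\[
|\alpha|+|\beta|=O(w_n),\qquad
|\alpha'|=|c_i(s_j)-c_i(s_{j+1})|\le w_im^{-M}=O(nw_nh_n).
\]
The first terms in \eqref{eq:lock} therefore sum to $O(n^2w_n^ph_n)=O(h_n/n)=o(\Delta_n)$.

Exactly one of $j$ and $j+1$ is odd, and that index is in phase $m$. Thus $|\beta'|=b_m$ if $i=m$, and $\beta'=0$ otherwise. Likewise, $\beta\in\{0,b_n\}$ if $i=n$, and $\beta=0$ otherwise. The second term in \eqref{eq:lock} can hence be nonzero only if $i=m=n$. By (F3) and $b_n=o(w_n)$, it is $O(w_n^{p-2}b_n^2)$ if $p<2$ and $O(b_n^p)$ if $p>2$. Both are $o(\Delta_n)$ by \eqref{eq:scales}.

By (A1), $\|u_j-u_{j+1}\|=O(h_n)$, so $\ip{Ju_t}{u_j-u_{j+1}}=O(h_n)$. If $|n-m|\le1$, then $u_j$ and $u_{j+1}$ lie within $O(1/n)$ of $u_t$. Proposition \ref{prop:lp}(i) then improves the bound to $O(n^{-\nu}h_n)=o(\Delta_n)$.

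(ii) By \eqref{eq:mu},
\[
(1-\mu_t)\|y_{t+1}\|^p=-\ip{Jy_{t+1}}{y_t-y_{t+1}}.
\]
Apply (i) to the pair $(t+1,t)$, and use $\|y_{t+1}\|=1+o(1)$ and $\Delta_{n+1}/\Delta_n\to1$.

(iii) Expand $\Phi(y_t)$ around $\mu_ty_{t+1}=y_t-d_t$ by \eqref{eq:taylor}. The linear term vanishes because $\ip{Jy_{t+1}}{d_t}=0$. Keeping only the keys $e_t$ and $e_{t+1}$ in the remainder gives
\[
G(y_t,d_t)\ge\Phi(y_t)-\Phi(\mu_ty_{t+1})
\ge\frac{\Delta_n}{p}+\frac{\mu_t^p\Delta_{n+1}}{p'}=(1-o(1))\Delta_n. \qedhere
\]
\end{proof}

The next lemma shows that every other direction achieves a strictly smaller decrease. Note that $1/p'<1$.

\begin{lem}\label{lem:xcompare}
Uniformly over all $j\neq t$, we have $G(y_t,d_j)\le(1/p'+o(1))\Delta_n$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:xcompare}]
Let $\sigma=|\ip{Jy_t}{d_j}|$. If $j=t-1$ or $\varrho>200$, then $\sigma=0$ by \eqref{eq:mu} or (F2), and so $G(y_t,d_j)=0$.

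Now assume that $j\notin\{t-1,t\}$ and $\varrho\le200$. We have $d_j=(y_j-y_{j+1})+(1-\mu_j)y_{j+1}$, and (F1) gives $\ip{Jy_t}{y_{j+1}}=\ip{Ju_t}{u_{j+1}}+o(1)$. Lemma \ref{lem:xdescent}(i) and (ii) then yield
\begin{equation}\label{eq:slope}
\sigma\le|\ip{Ju_t}{u_j-u_{j+1}}|+\Delta_m|\ip{Ju_t}{u_{j+1}}|+o(\Delta_n).
\end{equation}
On the key $e_j$ we have $y_t(e_j)=0$ and $d_j(e_j)=\Delta_m^{1/p}$. By Proposition \ref{prop:lp}(ii),
\begin{equation}\label{eq:key}
G(y_t,d_j)\le\frac{\Delta_m}{p'}\Bigl(\frac{\sigma}{\Delta_m}\Bigr)^{p'} .
\end{equation}

\emph{Case 1: $|n-m|\le1$.} Here $\Delta_m=(1+o(1))\Delta_n$, and \eqref{eq:slope} gives $\sigma\le(1+o(1))\Delta_n$. The claim follows from \eqref{eq:key}.

\emph{Case 2: $8<\varrho\le200$.} By (F2) and \eqref{eq:slope}, $\sigma=o(\Delta_n)$. Thus \eqref{eq:key} gives $G(y_t,d_j)=o(\Delta_n)$.

\emph{Case 3: $|n-m|\ge2$ and $\varrho\le8$.} Now \eqref{eq:slope} gives only $\sigma=O(h_n)$, and we use lock $m$. The difference $d_j(e_m^+)-d_j(e_m^-)$ equals $2b_m$ if $j$ is odd and $-2\mu_jb_m$ if $j$ is even. For large $n$, one coordinate $e\in\{e_m^+,e_m^-\}$ therefore satisfies $|d_j(e)|\ge b_m/2$. By (F4), $y_t(e)=0$ if $p<2$, and $y_t(e)=w_m$ if $p>2$. Proposition \ref{prop:lp}(ii) and (iii) give
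\[
G(y_t,d_j)=
\begin{cases}
O\bigl((h_n/b_n)^{p'}\bigr)&(p<2),\\
O\bigl(h_n^2/(w_n^{p-2}b_n^2)\bigr)&(p>2).
\end{cases}
\]
Both bounds are $o(\Delta_n)$ by \eqref{eq:scales}.
\end{proof}

\subsection{Divergence}

\begin{thm}\label{thm:xga}
Let $p\in(1,\infty)\setminus\{2\}$ and $\epsilon\in(0,1)$. Let $Y$ be a Banach space containing an isometric copy of $\ell_p$ that is the range of a projection of norm one. Then there are a dictionary in $Y$ and a nonzero target $f_0$, which is a linear combination of two dictionary elements, such that XGA has exactly one realization and
\[
\|f_t\|\ge(1-\epsilon)\|f_0\|\qquad\text{for all }t\ge0 .
\]
If $Y=L_p[0,1]$, the dictionary and target can be chosen so that, in addition, $(f_t)$ has no weak limit.
\end{thm}

Every infinite-dimensional $L_p$ space satisfies the hypothesis. Indeed, for disjointly supported unit vectors $(v_i)$, the map $f\mapsto\sum_i\ip{Jv_i}{f}v_i$ is a projection of norm one onto a copy of $\ell_p$. The Schatten class $S_p$ satisfies it through its diagonal operators. Together with Jones's theorem, this shows that, for $1<p<\infty$, XGA converges in an infinite-dimensional $L_p$ space if and only if $p=2$. The last assertion shows that the weak convergence in $\ell_p$ proved in \cite{DKSTW} does not extend to $L_p[0,1]$.

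\begin{proof}[Proof of Theorem \ref{thm:xga}]
First consider $X=B\oplus_p\ell_p$. If $n_0$ is large, Lemmas \ref{lem:xdescent} and \ref{lem:xcompare} give $\mu_t\in(0,1)$, $d_t\neq0$, and (R1). Let $Z$ consist of $Z_B$, all coordinates of the second summand, and $y_0$. Condition (R2) follows from $y_t(e_*)=0$, (A3), (F1), and (F2).

Proposition \ref{prop:realize} now gives a dictionary for which $f_t=\lambda_ty_t$. Since $\|y_t\|\to1$, the norms $\|f_t\|$ decrease to $\lambda_\infty=\prod_t\mu_t$. As $n_0\to\infty$, we have $\lambda_\infty\to1$ by Lemma \ref{lem:xdescent}(ii) and \eqref{eq:sums}, and $\|y_0\|\to1$ by (F1). Hence $\lambda_\infty\ge(1-\epsilon)\|f_0\|$ for large $n_0$.

Next suppose that $X$ is the range of a projection $P$ of norm one on $Y$. Add all unit vectors of $\ker P$ to the dictionary, which makes it a dictionary in $Y$. For $f\in X$ and $z\in\ker P$,
\[
\|f-\tau z\|\ge\|P(f-\tau z)\|=\|f\|.
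\]
The new elements are thus never selected, and the run is unchanged. With Example \ref{ex:curve}(i), $X$ is isometric to $\ell_p$, which proves the first assertion.

With Example \ref{ex:curve}(ii), $B$ is the $L_p$ space of an atomless standard probability space and is isometric to $L_p[0,1/2]$. Placing $\ell_p$ inside $L_p[1/2,1]$ as above makes $X$ the range of a projection of norm one on $L_p[0,1]$. The expectation of the $B$-component is a bounded linear functional. When $s_t=2^i$, its value at $f_t$ is $(-1)^ic_0\lambda_t$. Since $c_0\lambda_\infty\neq0$, the sequence $(f_t)$ has no weak limit.
\end{proof}

\section{The Dual Greedy Algorithm}\label{sec:5}
DGA converges in $L_p$ \cite{GK03}, so a counterexample needs a different norm. We prescribe both the path and its gradients, and then construct a norm that fits them.

Fix $1<q\le2\le r<\infty$ with $q<r$, and fix $\epsilon\in(0,1/4]$. Then $\theta=1/r+1/q'<1$. Choose $\gamma$ with $1<\gamma<\min\{q,1/\theta\}$. In this section we put
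\[
\Delta_t=t^{-\gamma},\qquad a_t=\Delta_t^{1/r},\qquad S_t=\Delta_t^{\theta}.
\]
Then $\sum_t\Delta_t<+\infty$, $S_t/a_t=\Delta_t^{1/q'}$, and
\begin{equation}\label{eq:dscales}
t^{-q}=o(\Delta_t),\qquad t^{-1}+\Delta_t=o(S_t),\qquad t^{-1}+\Delta_t^{1/q}=o(a_t).
\end{equation}

Let $E=B\oplus_q\ell_q$, where $B$ and $u$ are as in Example \ref{ex:curve}(i) with $p=q$. The coordinates of the second summand are $e_*$ and $e_j$ ($j\ge1$). Thus $E$ is isometric to $\ell_q$. We write $\|\cdot\|$ for the norms of $E$ and $E^*=\ell_{q'}$. Let $t_0$ be large. For $t\ge t_0$, put $u_t=u(\log_2t)$ and
\[
\pi_{t,t}=S_t,\qquad \pi_{t,t-1}=S_t-\Delta_t,\qquad \pi_{t,t-2}=S_t/2,\qquad
\pi_{t,j}=0\ \text{ for all other }j .
\]
Define
\[
z_t=u_t+a_te_t\in E,\qquad g_t=Ju_t+\sum_j\frac{\pi_{t,j}}{a_j}e_j\in E^* .
\]
For large $t_0$, we have $\|z_t\|\le2$, $\|g_t\|\le2$, and $\Delta_t\le S_t/2$. Moreover,
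\begin{equation}\label{eq:gz}
\ip{g_t}{z_j}=\ip{Ju_t}{u_j}+\pi_{t,j}\ge0 .
\end{equation}
The symbols $O$ and $o$ now refer to $t\to\infty$ and are uniform in $t_0$.

\begin{lem}\label{lem:norm}
There is a $q$-smooth and $r$-convex norm $\|\cdot\|_X$ on $E$ with
\begin{equation}\label{eq:equiv}
(1+2\epsilon)^{-1}\|\cdot\|\le\|\cdot\|_X\le\|\cdot\|
\end{equation}
and the following property. Let $v_t\in E$ be the vector with $\|v_t\|=1$ and $\ip{g_t}{v_t}=\|g_t\|$, and let $y_t=v_t+\epsilon z_t$. Then $\|y_t\|_X=1$, and the norming functional of $y_t$ for $\|\cdot\|_X$ is $g_t/\ip{g_t}{y_t}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
For $1<q\le2$, the inequality
\[
\Bigl\|\frac{v+v'}2\Bigr\|^2+(q-1)\Bigl\|\frac{v-v'}2\Bigr\|^2\le\frac{\|v\|^2+\|v'\|^2}2
\]
holds in $\ell_q$ \cite{BCL}. Raising it to the power $r/2$ gives
\begin{equation}\label{eq:rconvex}
\Bigl\|\frac{v+v'}2\Bigr\|^r+c\|v-v'\|^r\le\frac{\|v\|^r+\|v'\|^r}2 .
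\end{equation}
For unit vectors, $(1+\ip{Jv}{v'})/2\le\|(v+v')/2\|$, and hence $1-\ip{Jv}{v'}\ge c\|v-v'\|^r$.

We claim that there is $c_1\in(0,4^{-r}/2]$ such that
\begin{equation}\label{eq:interp}
\ip{g_t}{z_t\pm z_j}\ge c_1\|z_t\pm z_j\|^r\qquad(t,j\ge t_0).
\end{equation}
For the plus sign, the left side is at least $1$ by \eqref{eq:gz}, while the norm on the right is at most $4$. By (A2), the same is true for the minus sign when $j<t/4$. If $j\ge t/4$ and $j\neq t$, then
\[
\ip{g_t}{z_t-z_j}\ge c\|u_t-u_j\|^r+\Delta_t,\qquad
\|z_t-z_j\|^r\le C\bigl(\|u_t-u_j\|^r+\Delta_t\bigr).
\]
This proves \eqref{eq:interp}.

Let
\[
K=\bigl\{x\in E:\ \|x\|^r\le2^r,\ \ c_1\|z_t\pm x\|^r\le\ip{g_t}{z_t\pm x}
\text{ for both signs and all }t\ge t_0\bigr\}.
\]
This set is closed, convex, and symmetric. It contains every $z_j$ by \eqref{eq:interp}. It also contains the ball of radius $1/4$, on which $\ip{g_t}{z_t\pm x}\ge1/2$. Its support function $N_K(g)=\sup_{x\in K}\ip gx$ satisfies $N_K(g_t)=\ip{g_t}{z_t}$.

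If $x,x'\in K$, then by \eqref{eq:rconvex} their midpoint satisfies each defining constraint with slack at least $c\|x-x'\|^r$. The constraint functions are uniformly Lipschitz on the ball of radius $3$. Hence $K$ contains a ball of radius $c\|x-x'\|^r$ around the midpoint, and so $K$ is the unit ball of an equivalent $r$-convex norm.

Let $\|\cdot\|_X$ be the norm with unit ball $\{v:\|v\|\le1\}+\epsilon K$. This set is closed because both summands are weakly compact. Then \eqref{eq:equiv} holds, and the dual norm is $N(g)=\|g\|+\epsilon N_K(g)$. The vector $y_t$ lies in the unit ball and $\ip{g_t}{y_t}=N(g_t)$. This gives the assertions about $y_t$.

It remains to check the power types. The two norms $N_1=\|\cdot\|$ and $N_2=\epsilon N_K$ on $E^*$ are dual to $r$-convex norms. They therefore satisfy
\[
N_i(g+g')+N_i(g-g')-2N_i(g)\le C\,N_i(g')^{r'}N_i(g)^{1-r'}\qquad(g\ne0).
\]
Both are equivalent to $N$, so adding these inequalities shows that $N$ is $r'$-smooth. Thus $\|\cdot\|_X$ is $r$-convex.

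Finally, let $N(g)=N(g')=1$, and put $\hat g=g/\|g\|$ and $\hat g'=g'/\|g'\|$. The triangle inequality and the $q'$-convexity of $\ell_{q'}$ give
\begin{align*}
2-N(g+g')&\ge\|g\|+\|g'\|-\|g+g'\|\\
&\ge\min\{\|g\|,\|g'\|\}\,\bigl(2-\|\hat g+\hat g'\|\bigr)
\ \ge\ c\|\hat g-\hat g'\|^{q'} .
\end{align*}
Since $g=\hat g/N(\hat g)$ is a Lipschitz function of $\hat g$, the last expression is at least $cN(g-g')^{q'}$. Thus $N$ is $q'$-convex and $\|\cdot\|_X$ is $q$-smooth.
\end{proof}

\subsection{Descent property}
Let $X=(E,\|\cdot\|_X)$, and define $\mu_t$, $d_t$, and $\lambda_t$ by \eqref{eq:mu} from the vectors $y_t$ of Lemma \ref{lem:norm}.

\begin{lem}\label{lem:ddescent}
The following hold.
\begin{enumerate}
\item[\rm(i)] $0\le1-\mu_t=O(\Delta_t)$.
\item[\rm(ii)] $\|d_t\|=(1+o(1))\,2^{1/q}\epsilon a_t$.
\item[\rm(iii)] $\ip{g_t}{d_j}=\epsilon(\pi_{t,j}-\pi_{t,j+1})+o(S_t)$ uniformly for $t/8\le j\le8t$. For all other $j$, we have $\ip{g_t}{d_j}=0$.
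\end{enumerate}
\end{lem}

At $y_t$, the linear model predicts that the step $d_t$ decreases the norm by an amount of order $S_t$. The actual decrease is only $O(\Delta_t)$. The predictions have an infinite sum, whereas the actual decreases have a finite sum.

\begin{proof}[Proof of Lemma \ref{lem:ddescent}]
The vector $g_t$ is nonnegative and $\|g_t\|^{q'}=1+O(\Delta_t)$. We have $v_t=(g_t/\|g_t\|)^{q'-1}$ coordinatewise. Hence
\begin{equation}\label{eq:v}
v_t=(1+O(\Delta_t))u_t+k_t,\qquad
k_t\in\operatorname{span}\{e_{t-2},e_{t-1},e_t\},\quad\|k_t\|=O(\Delta_t^{1/q}).
\end{equation}
Since $\|g_t-Ju_t\|=O(\Delta_t^{1/q'})$, equations \eqref{eq:gz} and \eqref{eq:v} give
\begin{equation}\label{eq:gy}
\ip{g_t}{y_j}=(1+\epsilon)\ip{Ju_t}{u_j}+\epsilon\pi_{t,j}+O(\Delta_t)
\qquad(t/16\le j\le16t).
\end{equation}
If $j\le t/4$ or $j\ge4t$, the supports are disjoint and $\ip{g_t}{y_j}=0$.

(i) Since $\|y_t\|_X=\|y_{t+1}\|_X=1$, we have $\mu_t\le1$. Using $\ip{g_{t+1}}{y_{t+1}}\ge1$ and \eqref{eq:gy}, we obtain
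\[
1-\mu_t\le\ip{g_{t+1}}{y_{t+1}-y_t}
=(1+\epsilon)\ip{Ju_{t+1}}{u_{t+1}-u_t}+O(\Delta_t).
\]
By (A1), $\|u_{t+1}-u_t\|=O(1/t)$. Proposition \ref{prop:lp}(i) with $\nu=q-1$ bounds the remaining pairing by $O(t^{-q})=o(\Delta_t)$.

(ii) By (i), \eqref{eq:v}, \eqref{eq:dscales}, and $a_{t+1}/a_t\to1$,
\[
\|d_t-\epsilon a_t(e_t-e_{t+1})\|=O\bigl(t^{-1}+\Delta_t^{1/q}+|a_t-a_{t+1}|\bigr)=o(a_t).
\]

(iii) Let $t/8\le j\le8t$. Subtract \eqref{eq:gy} at $j+1$ from \eqref{eq:gy} at $j$, and use (i). The error is $O(t^{-1}+\Delta_t)=o(S_t)$. For all other $j$, both $\ip{g_t}{y_j}$ and $\ip{g_t}{y_{j+1}}$ vanish.
\end{proof}

\subsection{Divergence}

\begin{thm}\label{thm:dga}
Let $1<q\le2\le r<\infty$ with $q<r$, and let $\epsilon\in(0,1/4]$. There is a $q$-smooth and $r$-convex norm $\|\cdot\|_X$ on $\ell_q$ satisfying \eqref{eq:equiv} with the following property. For some dictionary and some nonzero target $f_0$, which is a linear combination of two dictionary elements, DGA has exactly one realization and
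\[
\|f_t\|_X\ge(1-\epsilon)\|f_0\|_X\qquad\text{for all }t\ge0 .
\]
\end{thm}

Taking $q=2$ gives a $2$-smooth, uniformly convex counterexample to (Q2) whose Banach--Mazur distance from a Hilbert space is at most $1+2\epsilon$.

\begin{proof}[Proof of Theorem \ref{thm:dga}]
For fixed $t$, the score $Q^{\mathrm{DGA}}(y_t,d_j)$ is proportional to $|\ip{g_t}{d_j}|/\|d_j\|_X$. Put $A_t=2^{-1/q}S_t/a_t$. Lemma \ref{lem:ddescent}, the definition of $\pi_{t,j}$, and \eqref{eq:equiv} give
\[
\frac{|\ip{g_t}{d_t}|}{\|d_t\|_X}\ge(1-o(1))A_t,\qquad
\frac{|\ip{g_t}{d_j}|}{\|d_j\|_X}\le
\begin{cases}
\bigl(\frac{1+2\epsilon}{2}+o(1)\bigr)A_t&(j=t-2,\ t-3),\\
o(A_t)&(\text{all other }j\ne t).
\end{cases}
\]
Since $(1+2\epsilon)/2\le3/4$, condition (R1) holds for large $t_0$. Lemma \ref{lem:ddescent} also gives $\mu_t>0$ and $d_t\ne0$.

Every $g_t$ annihilates $e_*$, and each finitely supported vector is annihilated by $g_t$ for all large $t$. Thus (R2) holds when $Z$ consists of all coordinate vectors and $y_{t_0}$. By Proposition \ref{prop:realize}, the residuals of DGA with target $y_{t_0}$ are $\lambda_ty_t$. Their norms are at least $\prod_{t\ge t_0}\mu_t$. By Lemma \ref{lem:ddescent}(i) and $\sum_t\Delta_t<+\infty$, this product is at least $1-\epsilon$ for large $t_0$.
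\end{proof}

\begin{cor}\label{cor:range}
For $1<q\le2\le r<\infty$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $q=r=2$.
\item[\rm(b)] XGA converges in every $q$-smooth and $r$-convex Banach space.
\item[\rm(c)] DGA converges in every $q$-smooth and $r$-convex Banach space.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:range}]
By Theorem \ref{thm:positive}(ii), (a) implies (b) and (c). Suppose that (a) fails. Then (c) fails by Theorem \ref{thm:dga}. Choose $p\in\{q,r\}$ with $p\neq2$. The space $\ell_p$ is $q$-smooth and $r$-convex, so (b) fails by Theorem \ref{thm:xga}.
\end{proof}

\section{Conclusion}
For $1<p<\infty$, the $X$-greedy algorithm converges in an infinite-dimensional $L_p$ space only when $p=2$, and smoothness of power type does not ensure convergence of the dual greedy algorithm. Both results come from a path of infinite length with summable H\"older remainders. With prescribed step sizes, as in Muon, this summability controls the error and yields convergence. With exact line search, it can instead bound the total progress. Our dictionaries are built for the purpose, so the results do not decide convergence for particular dictionaries such as the Haar system. They also do not characterize the individual Banach spaces in which either algorithm converges.

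\end{document}
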